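# Inverting the Distributional Hamilton-Jacobi-Bellman Equation: Return Distributions Determine Continuous-Time Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function alone says nothing about the dynamics that produced it. We show that in continuous time, return distributions typically say everything. Consider a diffusion on the $d$-dimensional torus whose noise vanishes nowhere and satisfies Hörmander's condition. For almost every scalar reward, the first $\binom{d+2}{2}$ moments of the return, as functions of the state, determine the drift, the diffusion matrix and the reward among all smooth models. For elliptic diffusions one moment fewer never suffices, and when $d\ge2$ the reward may be confined to an arbitrarily small ball. The first $2d+1$ moments embed the state space. When the reward sees only part of the state, the return distribution function typically carries exactly the information in the law of the observed process. We also recover the model stably from any accurate distributional critic. The proofs rest on showing that a single oscillating reward can imitate many rewards with different discount factors.

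## 1 Introduction

When an agent follows a fixed policy in a diffusive environment, the CDF of its return solves the distributional Hamilton-Jacobi-Bellman (HJB) equation of Wiltzer et al. (2022). That work and Alhosh et al. (2025) study the forward problem of approximating the solution with finitely many statistics. One motivation is that predicting distributions helps agents even when they act on means alone (Bellemare et al., 2017). This raises a basic question: what does the return distribution function know about the environment?

We answer it by solving the inverse problem. The distributional HJB equation is linear in the drift, the diffusion matrix and the reward. It holds at every return level, while these coefficients do not depend on the level, so it overdetermines them. The difficulty is that the equations at different levels could be redundant, since a single scalar reward generates them all. We prove that for almost every reward they are not.

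**A sharp identification theorem.** A model consists of $K=\binom{d+2}{2}$ unknown functions. We show that $K$ moments of the return determine them, with no parametric assumption. In discrete time, Letcher et al. (2026) recover transition kernels from the action values of a family of rewards, and Batra (2026) studies what the optimal actions for all rewards reveal. Wiltzer et al. (2024) learn the return distributions of all rewards at once. Here there is one reward, and it is unknown. Kastner et al. (2023) introduce the class of models that share given return statistics; our theorem says when this class is a single diffusion. The closest PDE result is due to Bal and Uhlmann (2013), who recover an elliptic operator from several solutions by the pointwise linear algebra that we also use. They choose boundary data separately for each solution, which is impossible here.

**A characterization for rewards that see part of the state.** A reward that ignores some coordinates cannot always reveal them. We show that, typically, two states have the same return distribution exactly when they give the same law to all future observations. The same holds for two models. The return distribution is thus a predictive state representation in the sense of Littman et al. (2001). These results are analogous to delay embedding theorems (Takens, 1981; Sauer et al., 1991) and to universal inputs in control (Sussmann, 1979).

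**Model recovery from an approximate critic.** A critic with average Wasserstein error $\varepsilon$, whether quantile, categorical or otherwise, yields the model with uniform error $O(\varepsilon^\kappa)$ for every $\kappa<1$.

## 2 Setting

### 2.1 Continuous-time reinforcement learning

The state space is $\mathcal X=\mathbb R^d/\mathbb Z^d$. Under a fixed policy the state follows
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad \mathscr Lf=\langle\mu,\nabla f\rangle+\tfrac12\operatorname{Tr}(a\nabla^2f),\qquad a=\sigma\sigma^\top .$$
A *model* is a triple $\theta=(\mu,a,r)$ in which $\mu$, $\sigma$ and the reward $r$ are smooth. Thus $\theta(x)\in\mathbb R^K$, where $K=d+d(d+1)/2+1=\binom{d+2}2$. The model is *elliptic* if $a\succ0$ everywhere.

We fix $\gamma\in(0,1)$ and put $\beta=-\log\gamma$. This sets the unit of time, since multiplying $(\mu,a,r,\beta)$ by a positive constant does not change the law of the return
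$$G=\int_0^\infty\gamma^tr(X_t)\,dt .$$
Let $\eta(x)$ be the law of $G$ given $X_0=x$. Let $P_t$ be the transition semigroup, and $R_n=\int_0^\infty\gamma^{nt}P_t\,dt$.

**Assumption 1.** The matrix $\sigma(x)$ is nonzero at every $x$. Write $\mathscr L=V_0+\frac12\sum_{i\ge1}V_i^2$, where the $V_i$ with $i\ge1$ are the columns of $\sigma$. These columns and their iterated brackets with $V_0,V_1,\dots$ span $\mathbb R^d$ at every point.

This covers elliptic models and systems in which noise enters only some coordinates. We impose it on the true model throughout, but never on competing models. We use three standard facts.

* **(F1)** For $t>0$ there is a transition density $p_t(x,x')$, smooth in $(x,x')$ (Hörmander, 1967; Ichihara and Kunita, 1974).
* **(F2)** The operator $R_n$ is continuous on $C^\infty(\mathcal X)$ and inverts $n\beta-\mathscr L$. This follows from hypoellipticity (Hörmander, 1967) and the closed graph theorem.
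* **(F3)** The semigroup is strongly continuous on $C^2(\mathcal X)$, with norm $O(e^{\omega t})$ for some $\omega\ge0$. This follows from the derivative bounds for stochastic flows (Kunita, 1990).

### 2.2 Distributional reinforcement learning

The distributional HJB equation for the CDF $F(x,\cdot)$ of $\eta(x)$ is
$$\mathscr LF-(r-\beta z)\,\partial_zF=0 .$$
We use its weak form against polynomials, which needs no regularity of $F$. The moments $m_n(x)=\mathbf E_x[G^n]$ form a Bellman-closed sketch (Sobel, 1982; Rowland et al., 2019). Indeed,
$$G^n=n\int_0^\infty\gamma^tr(X_t)\Big(\int_t^\infty\gamma^sr(X_s)\,ds\Big)^{n-1}dt,$$
so the Markov property gives
$$m_0=1,\qquad m_n=nR_n(r\,m_{n-1}).\tag{1}$$
By (F2), this defines a continuous homogeneous polynomial map $r\mapsto m_n[r]$ of degree $n$ on $C^\infty(\mathcal X)$. It makes sense for complex $r$ too.

**Definition 1** (Moment Matrix). Let $J_N(x)$ be the $N\times K$ matrix whose $n$th row is the linear form
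$$(\mu',a',r')\mapsto\langle\mu',\nabla m_n(x)\rangle+\tfrac12\operatorname{Tr}\big(a'\nabla^2m_n(x)\big)+n\,r'\,m_{n-1}(x).$$

**Lemma 1.** *A model $\theta'$ has the return moments $m_1,\dots,m_N$ if and only if*
$$J_N(x)\,\theta'(x)=\big(n\beta\,m_n(x)\big)_{n\le N}\qquad\text{for all }x.\tag{2}$$

*Proof.* Primes refer to $\theta'$. Dynkin's formula gives $m_n=R_n'(n\beta-\mathscr L')m_n$, and $R'_n$ is injective on continuous functions. Hence $m_n=nR_n'(r'm_{n-1})$ is equivalent to $(n\beta-\mathscr L')m_n=nr'm_{n-1}$. Now use (1) and induction. ∎

### 2.3 Typical rewards

**Definition 2** (Exploring Reward). Let $r=r_0+\sum_{k\ge1}\xi_kr_k$, where the $r_k$ are fixed smooth functions, the $\xi_k$ are independent real random variables with densities, and the series converges in $C^\infty(\mathcal X)$ almost surely. We say that $r$ *explores* a space $\mathcal F$ if the closed span of $(r_k)_{k\ge1}$ contains $\mathcal F$.

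The base reward $r_0$ is arbitrary. For any $\mathcal F$, the perturbation can be made arbitrarily small by taking $(r_k)_{k\ge1}$ dense in $\mathcal F$ and $\xi_k$ uniform on rapidly shrinking intervals. The reward is drawn once and then held fixed. "Almost surely" refers to this draw.

## 3 Inverse Distributional HJB Theorems

Proofs not given here are in Appendix A.

### 3.1 Identification from Finitely Many Statistics

**Theorem 1** (Identification by Return Moments). *Let $r$ explore $C_c^\infty(U)$, where either*

* *$U=\mathcal X$; or*
* *$d\ge2$, the model is elliptic, and $U$ is any nonempty open set.*

*Then almost surely:*

*(a) $J_K(x)$ is invertible on a dense set, and no other model has the same moments $m_1,\dots,m_K$.*

*(b) $J_{K+d}(x)$ has rank $K$ at every $x$.*

*(c) The map $(m_1,\dots,m_{2d+1}):\mathcal X\to\mathbb R^{2d+1}$ is a smooth embedding.*

Taking $r_0=0$ in the second case shows that a reward supported in a tiny ball reveals the dynamics everywhere. The count in (a) is optimal.

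**Proposition 1.** *Every elliptic model shares its first $K-1$ moments with infinitely many others.*

*Proof.* On the open set where $J_{K-1}$ has its largest rank, its kernel is a smooth vector bundle of positive rank. Add to $\theta$ a small multiple of a nonzero compactly supported section. The result is an elliptic model satisfying (2) with $N=K-1$. ∎

One can also fix the reward and perturb the dynamics.

**Corollary 1** (Every Nonconstant Reward). *Let $d\ge2$, and let $r$ be smooth and nonconstant. Among elliptic pairs $(\mu,a)$, those satisfying (b) and (c) form an open dense set in the $C^\infty$ topology. Each resulting model is determined by its first $K+d$ moments.*

*Proof.* Schauder estimates make $m_n\in C^2$ continuous in $(\mu,a)$, which gives openness.

For density, fix $(\mu,a)$. Choose a chart whose first coordinate is $r$, and a ball $U$ whose closure lies in the chart. Theorem 1 gives an arbitrarily small $f$, supported in $\overline U$, such that $r+f$ satisfies (b) and (c). Define $\Psi(y)=(y_1+f(y),y_2,\dots,y_d)$ in the chart, and let $\Psi$ be the identity elsewhere. Then $\Psi$ is a diffeomorphism close to the identity, and $r\circ\Psi=r+f$.

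The diffusion $\Psi(X_t)$ has coefficients close to $(\mu,a)$. Its moments for the reward $r$ are $m_n[r+f]\circ\Psi^{-1}$, and (b) and (c) do not depend on coordinates. The last claim follows from (b) and Lemma 1. ∎

### 3.2 A Characterization of the Information in Return Distributions

**Definition 3** (Sensor). A *sensor* is a smooth map $\phi:\mathcal X\to\mathbb R^{d'}$ together with an open set $\Omega\subset\mathbb R^{d'}$ having the following property. For each $y\in\Omega$ there are $\psi,q\in C^\infty(\mathbb R^{d'})$ with
$$\tfrac12\big|\sigma^\top\nabla(\psi\circ\phi)\big|^2=q\circ\phi,\qquad q(y)>0.\tag{3}$$
The *observation* $Y_t$ equals $\phi(X_t)$ when this lies in $\Omega$, and is blank otherwise. We write $\mathcal F_\Omega=\{\rho\circ\phi:\rho\in C_c^\infty(\Omega)\}$.

Condition (3) says that some observed feature has a volatility that is nonzero and itself observed. Here are three examples.

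1. The map $\phi$ is an embedding and $\phi^{-1}(\Omega)=U$. Then $\mathcal F_\Omega=C_c^\infty(U)$.
2. The matrix $\sigma$ is constant, and $\phi$ records some of the coordinates, at least one of which receives noise.
3. For any reward $r_0$, take $\phi=(r_0,|\sigma^\top\nabla r_0|^2)$ and $\Omega=\mathbb R\times(0,\infty)$. The second coordinate of $\phi(X_t)$ is the rate of quadratic variation of the first. So if $\sigma^\top\nabla r_0\ne0$ almost everywhere, observing $Y$ amounts to observing the reward stream $r_0(X_t)$.

By the law of $Y$ we mean its finite-dimensional distributions.

**Theorem 2** (Return Distributions Determine the Observed Process). *Let $(\phi,\Omega)$ be a sensor, and let $r$ explore $\mathcal F_\Omega$. Then almost surely:*

*(a) For all $x,x'$ with $\eta(x)=\eta(x')$, the process $Y$ has the same law from $x$ as from $x'$.*

*(b) Every model with return distribution function $\eta$ gives $Y$ its true law from every initial state.*

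Conversely, if the reward is a function of the observation, the law of $Y$ determines $\eta$. In that case Theorem 2 characterizes exactly which states, and which dynamics, the return distributions of $r$ can distinguish.

### 3.3 Imitating Many Discount Factors with One Reward

Both theorems require us to vary different moments independently through the single function $r$. We first enlarge the class of rewards so that this becomes easy.

**Definition 4** (Schedule). A *schedule* is a sequence $W=(w_j)_{j\ge1}$ in the complexification of $\mathcal F_\Omega$, with finitely many nonzero terms. Put
$$u_0[W]=1,\qquad u_n[W]=R_n\sum_{j=1}^nw_j\,u_{n-j}[W].\tag{4}$$
Let $[f]_j$ be the schedule whose only nonzero term is $w_j=f$. For $s\in\mathbb C$, let $s\cdot W=(s^jw_j)_j$.

One should think of $w_j$ as a reward discounted by $\gamma^j$ that first affects the $j$th moment. Ordinary rewards are the schedules $[r]_1$, for which $u_n=m_n[r]/n!$.

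A *local functional* is a finite real linear combination of partial derivatives, of order zero or more, evaluated at points.

**Lemma 2** (Imitation). *Let $j\ge2$. Let $f=\rho\circ\phi$, where $\rho$ is smooth, complex-valued and compactly supported in $\Omega\cap\{q>0\}$ for a pair $(\psi,q)$ as in (3). Then there are functions $v_\varepsilon$ in the complexification of $\mathcal F_\Omega$ such that*
$$\ell\,u_n\big[W+s[v_\varepsilon]_1\big]\longrightarrow\ell\,u_n\big[W+s^j[f]_j\big]\qquad(\varepsilon\to0)$$
*for every schedule $W$, every $s\in\mathbb C$, every $n$, and every local functional $\ell$ supported outside $\phi^{-1}(\Omega)$.*

The reward $v_\varepsilon$ superposes two waves whose frequencies first cancel in a product of $j$ factors. For $j=2$ this is classical homogenization of a large oscillating potential (Bensoussan et al., 1978). Higher-order wave interactions are also used in nonlinear inverse problems (Kurylev et al., 2018). Complex rewards serve only to show that certain polynomials are nonzero, and a nonzero polynomial is nonzero at some real point.

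## 4 A Model Recovery Algorithm

Wiltzer et al. (2022) treat the squared HJB residual as a loss for the statistics. We minimize a squared residual over the model instead.

**Algorithm 1.** Given a critic $\widehat\eta$ and a cutoff $\Lambda$, set $N=K+d$.

1. Compute the moments $\widehat m_n(x)$ of $\widehat\eta(x)$ for $n\le N$.
2. Discard their Fourier modes of frequency above $\Lambda$.
3. At each $x$, substitute the results in (2) and output the least-squares solution $\widehat\theta(x)$.

**Corollary 2** (Stable Recovery). *Suppose that $\theta$ satisfies Theorem 1(b). Fix $\kappa\in(0,1)$ and a bounded interval containing all returns. Let $\widehat\eta$ be a measurable critic supported in that interval, with*
$$\int_{\mathcal X}W_1\big(\widehat\eta(x),\eta(x)\big)\,dx\le\varepsilon .$$
*With $\Lambda=\varepsilon^{-(1-\kappa)/(d+2)}$, Algorithm 1 gives $\sup_x|\widehat\theta(x)-\theta(x)|=O(\varepsilon^\kappa)$ as $\varepsilon\to0$.*

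*Proof.* Powers of $z$ are Lipschitz on the interval, so $\|\widehat m_n-m_n\|_{L^1}=O(\varepsilon)$. Since $m_n$ is smooth, the $C^2$ error after truncation is $O(\Lambda^{d+2}\varepsilon+\Lambda^{-k})$ for every $k$, hence $O(\varepsilon^\kappa)$. By (b) and compactness, the smallest singular value of $J_N(x)$ is bounded below. The least-squares solution is therefore Lipschitz in the data near their true values, uniformly in $x$. ∎

In particular, $N$ equally spaced exact quantiles of the return give the model with error $O(N^{-\kappa})$.

## 5 Qualitative Examples

**One dimension.** Three moments suffice, and (2) reads
$$\begin{pmatrix}m_1'&m_1''/2&1\\ m_2'&m_2''/2&2m_1\\ m_3'&m_3''/2&3m_2\end{pmatrix}\begin{pmatrix}\mu\\ a\\ r\end{pmatrix}=\beta\begin{pmatrix}m_1\\2m_2\\3m_3\end{pmatrix}.$$
The first row is the ordinary HJB equation. It can be satisfied for any $\mu$ and $a$ by adjusting $r$.

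**Noise is necessary.** If $\sigma=0$, then $\eta(x)=\delta_{m_1(x)}$. The distribution adds nothing to the value, and Theorem 1(c) fails for every reward.

**Continuous time is necessary for a finite count.** Consider a discrete-time chain on $\mathcal X$ whose transition density $p$ is bounded below by a positive constant. Choose a bounded $g\ne0$ orthogonal to $1$ and to its first $N$ return moments. For small $\epsilon$, the kernel $p(x,x')+\epsilon g(x')$ satisfies the same first $N$ moment Bellman equations, so it has the same $N$ moments.

**Exceptional rewards exist.** For Brownian motion with $d\ge2$, a reward depending only on $x_1$ reveals nothing about the drift of $x_2$. Theorem 2 describes what a typical reward of this form does reveal.

## 6 Conclusion

For diffusions and typical rewards, distributional policy evaluation determines the environment under the evaluated policy. For elliptic models, exactly $\binom{d+2}2$ moments are needed.

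The results concern smooth models and say nothing about actions the policy never takes. The stability constant is not explicit, and may be large near an exceptional reward. We leave open whether $\binom{d+2}2$ quantiles also give exact identification.

## A Proofs

### A.1 Proof of Lemma 2

Choose $\chi\in C_c^\infty(\Omega\cap\{q>0\})$ equal to $1$ on the support of $\rho$, and put $S=\phi^{-1}(\operatorname{supp}\chi)$. From now on, regard $\chi,\psi,q$ as functions on $\mathcal X$ by composing them with $\phi$. Set
$$c_j=\sum_{l=0}^{j-1}\frac1{\big(l!\,(j-1-l)!\big)^2},\qquad g=\chi q,\qquad h=f/c_j,\qquad e_k=\exp(\mathrm ik\psi/\varepsilon^j),$$
$$v_\varepsilon=\varepsilon^{2-2j}\,(g\,e_1+h\,e_{1-j}).$$
Because $\psi$ and $q$ are functions of $\phi$, this lies in the complexification of $\mathcal F_\Omega$.

*Step 1: an asymptotic expansion exists.* By (3), $(n\beta-\mathscr L)(e_kb)=e_kD_{n,k}b$, where
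$$D_{n,k}b=k^2\varepsilon^{-2j}qb-\mathrm ik\varepsilon^{-j}\big(\langle a\nabla\psi,\nabla b\rangle+b\,\mathscr L\psi\big)+(n\beta-\mathscr L)b .$$

Consider finite sums $\sum_ke_kb_k$, where each $b_k$ is a formal Laurent series in $\varepsilon$ with smooth coefficients, supported in $S$ if $k\ne0$. Say that a family of functions *has this expansion* if, for all $l$ and $p$, every sufficiently long truncation approximates it within $O(\varepsilon^p)$ in $C^l$.

Having an expansion is preserved by sums, and by multiplication by $v_\varepsilon$ or by a fixed smooth function. It is also preserved by $R_n$. Indeed, $D_{n,0}^{-1}=R_n$ acts coefficientwise. For $k\ne0$, we can invert $D_{n,k}$ order by order on series supported in $S$, because $q>0$ on $S$. Applying $n\beta-\mathscr L$ to a long truncation of $\sum_ke_kD_{n,k}^{-1}b_k$ reproduces the given family to any prescribed order in any prescribed $C^l$ norm. By (F2), the error remains of that order after applying $R_n$.

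By induction, $u_n[W+s[v_\varepsilon]_1]$ has an expansion $\sum_ke_kb_{n,k}$. Here $b_{0,0}=1$, all other $b_{n,k}$ with $n\le0$ vanish, and for $n\ge1$,
$$D_{n,k}b_{n,k}=\sum_iw_i\,b_{n-i,k}+s\,\varepsilon^{2-2j}\big(g\,b_{n-1,k-1}+h\,b_{n-1,k+j-1}\big).\tag{5}$$

*Step 2: orders of the terms.* Put $\nu(0)=0$. For $k\ne0$, let $\nu(k)\in\{1,\dots,j\}$ be congruent to $k$ modulo $j$. We claim that
$$b_{n,k}=\varepsilon^{2\nu(k)}A_{n,k}+\text{higher powers of }\varepsilon,$$
where $A_{n,k}$ may be zero.

For $k\ne0$, both $k-1$ and $k+j-1$ have $\nu\ge\nu(k)-1$, and $D_{n,k}^{-1}$ contributes a factor $\varepsilon^{2j}$. For $k=0$, both have $\nu=j-1$, which cancels the factor $\varepsilon^{2-2j}$. The claim follows from (5) by induction on $n$.

*Step 3: the leading terms.* When $k$ is not a multiple of $j$, equation (5) gives
$$k^2q\,A_{n,k}=s\,\big(gA_{n-1,k-1}+hA_{n-1,k+j-1}\big).\tag{6}$$
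On the right we omit any term whose second index is a nonzero multiple of $j$, since it has higher order. For $k=0$ we get
$$(n\beta-\mathscr L)A_{n,0}=\sum_iw_iA_{n-i,0}+s\,\big(gA_{n-1,-1}+hA_{n-1,j-1}\big).\tag{7}$$

Substitute (6) into the last term of (7), $j-1$ times. The result is $A_{n-j,0}$ times a sum over walks of $j$ steps from $0$ to $0$. A step $+1$ has weight $sg$, a step $1-j$ has weight $sh$, and an intermediate site $k$ has weight $1/(k^2q)$.

Such a walk contains exactly one step $1-j$. If $l$ steps precede it, the intermediate sites are $1,\dots,l$ and $l+1-j,\dots,-1$. The total weight is therefore
$$s^jc_j\,g^{j-1}h\,q^{1-j}=s^jf .$$
So (7) is the recursion (4) for $W+s^j[f]_j$, and $A_{n,0}=u_n[W+s^j[f]_j]$. The terms with $k\ne0$ are supported in $S$, so $\ell$ annihilates them. ∎

### A.2 From Schedules to Almost Every Reward

Call a list $(\ell_i,n_i)_{i\le M}$ of local functionals and positive integers *free* if there are $v_1,\dots,v_M$ in the real span of $(r_k)_{k\ge1}$ such that the homogeneous polynomials
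$$s\mapsto\ell_i\,m_{n_i}\Big[\sum_ls_lv_l\Big],\qquad i\le M,$$
have no common zero in $\mathbb C^M\setminus\{0\}$.

For $M$ forms of given positive degrees in $M$ variables, this condition is equivalent to the nonvanishing of their resultant, which is a polynomial in their coefficients (Cox et al., 2005, Chapter 3, Theorem 2.3).

**Lemma 3.** *Let $r$ explore $\mathcal F_\Omega$, and let $\ell_1,\dots,\ell_M$ be supported outside $\phi^{-1}(\Omega)$. Suppose that there are schedules $W^1,\dots,W^M$ for which the polynomials $s\mapsto\ell_iu_{n_i}[\sum_ls_l\cdot W^l]$ have no nonzero common zero. Then $(\ell_i,n_i)_i$ is free.*

*Proof.* These polynomials are homogeneous of degrees $n_i$ and have nonzero resultant. By a partition of unity, each $W^l$ is a finite sum of pieces $[f]_j$ such that either $j=1$ or Lemma 2 applies.

Replace the pieces with $j\ge2$ by the corresponding $[v_\varepsilon]_1$, one at a time. At each replacement the polynomials converge pointwise as $\varepsilon\to0$, and hence coefficientwise. So the resultant stays nonzero for small $\varepsilon$.

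We end with $W^l=[v_l]_1$ for complex rewards $v_l$. By continuity, we may take all $v_l$ in the complex span of finitely many $r_k$. The resultant is then a nonzero polynomial in the coefficients of the $v_l$, so it is nonzero for some real coefficients. ∎

The next lemma uses the $v_l$ as a finite-dimensional probe, in the manner of Sauer et al. (1991).

**Lemma 4.** *Let $\ell_i^\alpha$ and $\tilde\ell_i^\alpha$ be local functionals whose points and coefficients depend smoothly on $\alpha$ in a $p$-dimensional manifold. Put*
$$Q^\alpha(r)=\big(\ell_i^\alpha m_{n_i}[r]+\tilde\ell_i^\alpha m_{n_i-1}[r]\big)_{i\le M}.$$
*Let $Z\subset\mathbb R^M$ be an algebraic set of codimension greater than $p$. If $(\ell_i^{\alpha_0},n_i)_i$ is free, then $\alpha_0$ has a deterministic neighborhood $\mathcal A$ such that, almost surely, $Q^\alpha(r)\notin Z$ for all $\alpha\in\mathcal A$.*

*Proof.* Take the functions $v_l$ given by freeness, and a compact coordinate neighborhood $\mathcal A$ on which the resultant stays nonzero. The set $\mathcal B$ of rewards with $Q^\alpha(r)\in Z$ for some $\alpha\in\mathcal A$ is closed.

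Fix any smooth $\bar r$, and consider the polynomial map $s\mapsto Q^\alpha(\bar r+\sum_ls_lv_l)$. Its top-degree forms have no nonzero common zero. Its complex fibers therefore have no points at infinity, so they are finite. Hence the real preimage of $Z$ has dimension at most $\dim Z$.

Let $c(\alpha)$ be the coefficient vector of this map, which is smooth in $\alpha$. Write $Q_c$ for the polynomial map with coefficients $c$. The set $\{(c,s):Q_c(s)\in Z\}$ is semialgebraic, so it is a finite union of $C^1$ cells (van den Dries, 1998, Chapter 7, Theorem 3.2). Each cell is the image of a set $E\times(0,1)^k$ under a $C^1$ map $(c,y)\mapsto(c,H(c,y))$, where $k$ is the dimension of its fibers over $E$. If $E$ meets $c(\mathcal A)$, then $k\le\dim Z$.

It follows that $\{s:\bar r+\sum_ls_lv_l\in\mathcal B\}$ is covered by the images of finitely many locally Lipschitz maps $(\alpha,y)\mapsto H(c(\alpha),y)$. These are defined on subsets of $\mathbb R^{p+k}$ with $p+k<M$. So the set is Lebesgue null, for every $\bar r$.

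Finally, choose $k_0$ such that the $v_l$ lie in the span of $r_1,\dots,r_{k_0}$, and condition on $(\xi_k)_{k>k_0}$. By Fubini's theorem, the values of $(\xi_1,\dots,\xi_{k_0})$ for which $r\in\mathcal B$ form a null set. This vector has a density. ∎

Whenever the hypothesis holds at every point of a set of parameters, countably many of these neighborhoods cover that set. We use this below without further mention.

### A.3 Proof of Theorem 1

**Lemma 5.** *In the setting of Theorem 1, let $(\ell_k)$ be one of the following families:*

* *the single functional $\delta_x-\delta_{x'}$, where $x\ne x'$;*
* *distinct partial derivatives of order at most two at $x$, omitting $\partial_{ii}$ for some $i$ with $a_{ii}(x)>0$.*

*Then for every $N$, the list of all pairs $(\ell_k,n)$ with $1\le n\le N$ is free.*

*Proof.* Let $\Sigma$ be $\{x,x'\}$ or $\{x\}$, respectively, and put $U'=U\setminus\Sigma$. We claim that for each $n$, the functionals $\ell_kR_n$ are linearly independent on $C_c^\infty(U')$.

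Otherwise, some nonzero combination $\ell$ of the $\ell_k$ gives a distribution $T=\ell R_n$ that vanishes on $U'$. Since $T\circ(n\beta-\mathscr L)=\ell$, the distribution $T$ is nonzero and solves $(n\beta-\mathscr L^*)T=0$ off $\Sigma$.

If $U=\mathcal X$, then $T$ is supported in $\Sigma$. In the elliptic case, $T$ is smooth on the connected set $\mathcal X\setminus\Sigma$. A solution of a second-order elliptic equation with smooth real coefficients that vanishes on a nonempty open subset of a connected domain vanishes identically (Aronszajn, 1957). So again $T$ is supported in $\Sigma$.

Thus $T$ is a local functional. Suppose that it has order $l$ and principal symbol $\tau(\zeta)$ at a point of its support. Since $a\ne0$, the functional $\ell$ has order exactly $l+2$ there, with principal symbol $-\frac12\tau(\zeta)\,\zeta^\top a\zeta$. This is impossible for the first family. For the second, it forces $l=0$ and a nonzero coefficient of $\partial_{ii}$, which is also impossible. The claim follows.

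Choose $f_{n,k}\in C_c^\infty(U')$ with $\ell_{k'}R_nf_{n,k}=\delta_{kk'}$, and take the schedules $W^{n,k}=[f_{n,k}]_n$. If all variables $s_{n',k'}$ with $n'<n$ vanish, then (4) gives $\ell_ku_n=s_{n,k}^n$. By induction on $n$, the only common zero is $s=0$. Apply Lemma 3 with the first example of a sensor, for the set $U'$. ∎

*Proof of (a) and (b).* Let $N\ge K$, and work near a point where $a_{ii}>0$. By (2), the vector $(n\beta m_n)_n$ is a combination of the columns of $J_N$ in which the column of $a'_{ii}$ has a nonzero coefficient. Replacing that column by this vector preserves the rank.

After rescaling and reordering the columns, row $n$ becomes
$$(\,n y_n,\ n y_{n-1},\ z_n\,),\qquad y_0=1 .$$
Here $y_n=m_n(x)$, and $z_n\in\mathbb R^{K-2}$ lists the first and second partial derivatives of $m_n$ other than $\partial_{ii}$. By Lemma 5, the $N(K-1)$ quantities $(y_n,z_n)_{n\le N}$ come from a free list.

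Let $Z\subset\mathbb R^{N(K-1)}$ be the algebraic set where this matrix has rank less than $K$. The first two columns are dependent only if $y_n=y_1^n$ for all $n$, a condition of codimension $N-1$. Otherwise, the remaining $K-2$ columns must be dependent in a quotient space of dimension $N-2$, a condition of codimension $N-K+1$. So $Z$ has codimension at least $N-K+1$.

For $N=K$, apply Lemma 4 with $p=0$ at each point of a countable dense set. Almost surely, $J_K$ is invertible at all these points. By Lemma 1, any model with the same $K$ moments agrees with $\theta$ there, and hence everywhere by continuity. This proves (a).

For $N=K+d$, apply Lemma 4 with $\alpha=x$ and $p=d$. This proves (b).

*Proof of (c).* Let $N=2d+1$. For injectivity, apply Lemmas 4 and 5 to $\delta_x-\delta_{x'}$, with $Z=\{0\}$ and $p=2d$. For immersion, apply them to the first derivatives at $x$, with $p=d$ and $Z$ the set of $N\times d$ matrices of rank less than $d$. This set has codimension $d+2$. An injective immersion of a compact manifold is an embedding. ∎

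### A.4 Proof of Theorem 2

For $k\ge1$, functions $f_1,\dots,f_k\in\mathcal F_\Omega$ and $t\in\mathbb R_+^k$, define the *correlation function*
$$C_t(x)=\mathbf E_x\prod_{i=1}^kf_i(X_{t_i}).$$
The values of these functions at $x$ determine the law of $Y$ from $x$. For ordered times,
$$C_t=P_{t_1}\big(f_1P_{t_2-t_1}(f_2\cdots)\big).$$
By (F3), the map $t\mapsto C_t$ is therefore continuous into $C^2$, with norm $O(e^{\omega\max_it_i})$.

For positive integers $j_1,\dots,j_k$ and $I\subset\{1,\dots,k\}$, put $j_I=\sum_{i\in I}j_i$ and
$$\widehat C_I(x)=\mathbf E_x\prod_{i\in I}\int_0^\infty\gamma^{j_it}f_i(X_t)\,dt .$$
Splitting according to the earliest time gives
$$\widehat C_\emptyset=1,\qquad\widehat C_I=R_{j_I}\sum_{i\in I}f_i\,\widehat C_{I\setminus\{i\}}.\tag{8}$$
For the full index set we write
$$\widehat C=\int_{\mathbb R_+^k}\gamma^{\langle j,t\rangle}C_t\,dt .$$
This integral converges in $C^2$ when all $j_i>\omega/\beta$. Comparing (8) with (4) shows that $\widehat C$ is the coefficient of $s_1\cdots s_k$ in $u_n[\sum_is_i[f_i]_{j_i}]$, where $n=\sum_ij_i$.

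We also use the following uniqueness principle.

**(U)** A continuous function of at most exponential growth on $\mathbb R_+^k$ vanishes if its integral against $\gamma^{\langle j,t\rangle}$ vanishes whenever all the integers $j_i$ are sufficiently large.

This follows from Weierstrass approximation in the variables $\gamma^{t_i}$.

Call a local functional $\ell$ of order at most two *visible* if $\ell C_t\ne0$ for some correlation function.

**Lemma 6.** *If $\ell$ is visible, then for every $M$ there are $n_1<\dots<n_M$ such that $(\ell,n_i)_{i\le M}$ is free.*

*Proof.* We first show that $\ell$ remains visible for the sensor $(\phi,\Omega')$, where $\Omega'=\Omega\setminus\phi(\operatorname{supp}\ell)$. By continuity, we may assume that $\ell C_t\ne0$ with all $t_i>t_0>0$. By (F1),
$$\ell C_t=\int\big(\ell\,p_{t_0}(\cdot,x')\big)\,\mathbf E_{x'}\prod_if_i(X_{t_i-t_0})\,dx'.$$
For $y\in\Omega$, the set $\phi^{-1}(y)$ is Lebesgue null. Indeed, the function $\psi\circ\phi$ from (3) is constant on it and has nonzero gradient there. By (F1), the process avoids this set almost surely at each positive time.

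Multiply the $f_i$ by uniformly bounded smooth functions of $\phi$ that vanish near $\phi(\operatorname{supp}\ell)$ and tend to $1$ elsewhere. By dominated convergence, the resulting integrals tend to $\ell C_t$. So $\ell$ is visible for $\Omega'$, and we use this sensor for the rest of the proof.

Fix $j_0>\omega/\beta$. By (U), we have $\ell\widehat C\ne0$ for some choice with all $j_i>j_0$. Since $\widehat C$ is a coefficient of $u_n$, there are $n>j_0$ and a schedule $W$, with $w_j=0$ for $j\le j_0$, such that $\ell u_n[W]\ne0$.

Choose such pairs $(W^i,n_i)$ successively, taking $j_0\ge n_{i-1}$ at step $i$. Then later schedules do not affect $u_{n_i}$. If $s_1=\dots=s_{i-1}=0$, we obtain
$$\ell\,u_{n_i}\Big[\sum_ls_l\cdot W^l\Big]=s_i^{n_i}\,\ell\,u_{n_i}[W^i].$$
The only common zero is therefore $s=0$, and Lemma 3 applies. ∎

*Proof of (a).* If $Y$ has different laws from $x$ and $x'$, then $\delta_x-\delta_{x'}$ is visible. Apply Lemmas 6 and 4 with $\alpha=(x,x')$, $M=2d+1$ and $Z=\{0\}$. Almost surely, every such pair is separated by some moment.

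*Proof of (b).* For $\alpha=(x,\dot\mu,\dot a,\dot r)\in\mathcal X\times\mathbb R^K$, put
$$\ell^\alpha f=\langle\dot\mu,\nabla f(x)\rangle+\tfrac12\operatorname{Tr}\big(\dot a\,\nabla^2f(x)\big).$$
Apply Lemmas 6 and 4 at every $\alpha$ for which $\ell^\alpha$ is visible, with $M=d+K+1$, $Z=\{0\}$ and $\tilde\ell^\alpha_i=n_i\dot r\,\delta_x$. We find that almost surely, for all $\alpha$, the identities
$$\ell^\alpha m_n+n\,\dot r\,m_{n-1}(x)=0\qquad(n\ge1)\tag{9}$$
imply that $\ell^\alpha$ is not visible.

Now let $\theta'$ be any model with return distribution function $\eta$. By Lemma 1, (9) holds for $\alpha=(x,\theta'(x)-\theta(x))$ at every $x$. Hence $\mathscr L'-\mathscr L$ annihilates every correlation function of the true model. It therefore annihilates every $\widehat C_I$ with all $j_i>\omega/\beta$, and (8) gives
$$(j_I\beta-\mathscr L')\,\widehat C_I=\sum_{i\in I}f_i\,\widehat C_{I\setminus\{i\}} .$$
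By Dynkin's formula, the functions $\widehat C_I$ satisfy (8) with $R'$ in place of $R$. Induction on $|I|$ shows that they are also the corresponding functions for $\theta'$.

By (U), the two models have the same correlation functions. They therefore give $Y$ the same law from every state. ∎
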